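# BRANCHING QUASI-SUBGRADIENT METHODS AND THE COMPLEXITY OF INCONSISTENT STOCHASTIC QUASI-CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for the stochastic quasi-convex feasibility problem assume that the inequalities have a common solution. We drop this assumption and study the cost of minimizing the expected violation globally, to accuracy $\varepsilon$, when its minimum is at most a given number $\eta$. We propose a branching quasi-subgradient method with Bregman projection for Hölder continuous constraints on a domain of finite Bregman radius. No error bound is needed. For normalized Lipschitz constraints, the method samples $\tilde O(\varepsilon^{-2}+\min\{\eta,\varepsilon\}^2\varepsilon^{-5})$ constraints and makes $\mathrm{poly}(1/\varepsilon)\exp(\tilde O(\min\{\eta,\varepsilon\}^2\varepsilon^{-4}))$ oracle calls, where $\tilde O$ hides a factor $\log(2+\varepsilon/\eta)$. On Euclidean balls of dimension at least $\varepsilon^{-2}$, both bounds are optimal among all randomized methods, up to this factor and the polynomial prefactor. Thus inconsistency starts to cost oracle calls near $\eta=\varepsilon^2$, and samples only near $\eta=\varepsilon^{3/2}$. For Lipschitz constraints on the $n$-dimensional Euclidean ball with unrestricted inconsistency, the sample complexity has exact order $\varepsilon^{-2}\min\{\sqrt n,\varepsilon^{-1}\}$.

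**Keywords.** Bregman distance; Inconsistent feasibility problem; Oracle complexity; Quasi-convex programming; Sample complexity.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be compact and convex, let $\omega$ be a random element of an index set $I$, and let $\{f_\omega:\omega\in I\}$ be continuous functions on $\mathbb R^n$. The stochastic feasibility problem asks for a point with
$$x\in X\quad\text{and}\quad f_\omega(x)\le0\ \text{ almost surely}.\tag{1.1}$$
When the constraints come from data, such a point may not exist. The natural replacement for (1.1) is to minimize the expected violation:
$$F^*:=\min_{x\in X}F(x),\qquad F(x):=\mathbb E f_\omega^+(x).\tag{1.2}$$
We call $F^*$ the *inconsistency* of the system. It vanishes exactly when (1.1) is solvable.

For convex constraints, random subgradient projections solve (1.1) [16, 18, 19], and Bregman methods for inconsistent systems are studied in [23]. Inconsistency does not affect the worst-case cost in this setting. For convex Lipschitz constraints, stochastic mirror descent solves (1.2) to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ samples and subgradients, whatever the value of $F^*$ [17].

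Quasi-convex constraints, which include ratio constraints, were treated for finite $I$ in [4, 10]. Li, Li and Hu [14] studied the *stochastic quasi-convex feasibility problem* (SQFP). Hu, Li, Yang and Yu [11] introduced Bregman projections for it and proved convergence rates under a Hölder-type error bound. These results assume consistency. Similarly, the method of [12] for sums of quasi-convex functions assumes a common minimizer, and an example there shows that it can fail without one. The stochastic method of [8] requires the mini-batch averages themselves to be locally quasi-convex.

The obstacle is that an average of quasi-convex functions can have many nonglobal local minima. Uniform approximation of $F$ by sample averages does not give dimension-free bounds either, even for convex components [7, 20]. We therefore ask how much inconsistency a quasi-subgradient method tolerates, whether another method tolerates more, and what it costs to solve (1.2) beyond that point.

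We answer these questions up to a logarithmic factor. Suppose that the constraints are Hölder continuous of order $\beta$, normalized as in Assumption 3.1, and that a bound $\eta\ge F^*$ is given. Put
$$\rho:=\min\{1,\eta/\varepsilon\},\qquad\chi:=\rho^2\varepsilon^{-2/\beta}.$$
Our method solves (1.2) to expected accuracy $\varepsilon$ with
$$O\Big(\varepsilon^{-2/\beta}+\frac{\chi\log(e/\rho)}{\varepsilon}\Big)\ \text{samples}\quad\text{and}\quad\varepsilon^{-O(1)}e^{O(\chi\log(e/\rho))}\ \text{oracle calls}$$
(Theorem 4.2). On Euclidean balls of dimension at least $\varepsilon^{-2/\beta}$, and for small $\varepsilon$, every method needs $\Omega(\varepsilon^{-2/\beta}+\chi/\varepsilon)$ samples. It also needs $e^{\Omega(\chi)}$ calls once $\chi$ exceeds a constant multiple of $\log(e/\rho)$ (Theorems 5.1 and 5.2).

For $\beta=1$ this gives the following regimes. The table omits the factor $\log(e/\rho)$ and polynomial prefactors of the exponentials.

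| Inconsistency | Samples | Oracle calls |
|---|---|---|
| $\eta\le\varepsilon^2$ | $\varepsilon^{-2}$ | polynomial in $1/\varepsilon$ |
| $\varepsilon^2\le\eta\le\varepsilon^{3/2}$ | $\varepsilon^{-2}$ | $\exp\Theta(\eta^2/\varepsilon^4)$ |
| $\varepsilon^{3/2}\le\eta\le\varepsilon$ | $\eta^2/\varepsilon^5$ | $\exp\Theta(\eta^2/\varepsilon^4)$ |
| $\eta\ge\varepsilon$ | $\varepsilon^{-3}$ | $\exp\Theta(\varepsilon^{-2})$ |

In particular, ordinary quasi-subgradient steps reach violation $O(\sqrt\eta)$, and no method with polynomially many calls improves this by more than a factor of order $\log^{1/4}(1/\eta)$ (Corollary 5.1). For Lipschitz constraints on the Euclidean ball and $\eta=\infty$, we also find the sample complexity in every dimension up to constants (Theorem 5.3).

The closest earlier results that we know concern learning halfspaces with a margin $\gamma$ [3, 5]. Diakonikolas, Kane and Manurangsi [5] obtain an $\alpha$-approximation in time exponential in $\tilde O((\alpha\gamma)^{-2})$, an exponent analogous to $\chi$, and prove hardness results under complexity-theoretic hypotheses. We use their observation that harmful examples reveal useful directions, which can be guessed. Here the constraints are general quasi-convex functions and the lower bounds are unconditional. Other borrowed ideas are credited where they are used.

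Section 2 collects preliminary results. Section 3 describes the method, Section 4 analyzes it, and Section 5 proves the lower bounds and treats the dependence on the dimension.

## 2. Notations and Preliminary Results

We equip $\mathbb R^n$ with a norm $\|\cdot\|$ and its dual norm $\|\cdot\|_*$. We write $a^+:=\max\{a,0\}$ and $[m]:=\{1,\dots,m\}$. An exponent $\beta\in(0,1]$ is fixed throughout. Constants $c,c_1,c_2$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, are positive and depend only on $\beta$.

**2.1. Quasi-subdifferential.** A function $f:\mathbb R^n\to\mathbb R$ is quasi-convex if its sublevel sets are convex. Its quasi-subdifferential is
$$\partial^Qf(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$
For continuous quasi-convex $f$, this cone contains a nonzero vector by separation. We call $f$ *admissible* if it is quasi-convex and $|f(x)-f(y)|\le\|x-y\|^\beta$ on $\mathbb R^n$. The next lemma goes back to Konnov [13].

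**Lemma 2.1.** *If $f$ is admissible, $g\in\partial^Qf(x)$ and $\|g\|_*=1$, then*
$$f(x)-f(z)\le(\langle g,x-z\rangle^+)^\beta\quad\text{for all }z\in\mathbb R^n.$$

*Proof.* We may assume $f(z)<f(x)$. Put $r:=(f(x)-f(z))^{1/\beta}$. If $\|u\|<r$, then $f(z+u)<f(x)$, so $\langle g,u\rangle\le\langle g,x-z\rangle$. Taking the supremum over $u$ gives $r\le\langle g,x-z\rangle$. □

**2.2. Bregman distance.** As in [11], let $X=C\cap V$, where $C,V$ are closed and convex and $V\cap\operatorname{int}C\ne\emptyset$. Let $\varphi$ be a Legendre function with $\operatorname{int}\operatorname{dom}\varphi=\operatorname{int}C$ that is finite and $1$-strongly convex on $X$. For $x\in X\cap\operatorname{int}C$, define
$$\mathscr D(z,x):=\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle,\qquad\mathscr P(g,x):=\arg\min_{z\in X}\{\langle g,z\rangle+\mathscr D(z,x)\}.$$
The Bregman projection $x':=\mathscr P(g,x)$ is well defined and lies in $X\cap\operatorname{int}C$; see [1, 11]. Its optimality condition and the three point identity give
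$$\langle g,x'-z\rangle\le\mathscr D(z,x)-\mathscr D(z,x')-\mathscr D(x',x).$$
Since $\mathscr D(x',x)\ge\frac12\|x'-x\|^2$, it follows that
$$\mathscr D(z,x)-\mathscr D(z,x')\ge\langle g,x-z\rangle-\tfrac12\|g\|_*^2\quad\text{for all }z\in X.\tag{2.1}$$

**2.3. Two elementary estimates.**

**Lemma 2.2.** *For $t\in(0,1]$ and $M\ge0$, at most $t^{-M}e^{tm}$ subsets of $[m]$ have cardinality at most $M$.*

*Proof.* Their number is at most $\sum_{A\subseteq[m]}t^{|A|-M}=t^{-M}(1+t)^m$. □

**Lemma 2.3.** *Let $\mathcal H$ be a finite set of measurable functions $h:I\to[-2,2]$, and let $\mathbb E_N$ denote the average over $N$ independent copies of $\omega$. For $\lambda\in(0,1]$,*
$$\mathbb E\max_{h\in\mathcal H}\big\{\mathbb Eh-\mathbb E_N(h+\lambda|h|)\big\}\le\frac{8\log|\mathcal H|}{\lambda N}.$$

*Proof.* Put $u:=h+\lambda|h|$ and $t:=\lambda/8$. Then $u^2\le8|h|$ and $|tu|\le1$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
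$$\mathbb Ee^{-tu}\le1-t\mathbb Eh-t\lambda\mathbb E|h|+8t^2\mathbb E|h|\le e^{-t\mathbb Eh}.$$
By independence, $\mathbb E\exp(tN(\mathbb Eh-\mathbb E_Nu))\le1$. Sum over $\mathcal H$ and apply Jensen's inequality. □

## 3. Branching Quasi-subgradient Method with Bregman Projection

**3.1. The inconsistent problem.** We work under the following assumption.

**Assumption 3.1.**

(a) Each $f_\omega$ is admissible, and $F$ is finite.

(b) An oracle call at $(\omega,x)$ returns $f_\omega(x)$ and a vector $g_\omega(x)\in\partial^Qf_\omega(x)$ with $\|g_\omega(x)\|_*=1$. Both are jointly measurable in $(\omega,x)$.

(c) A point $x_1\in X\cap\operatorname{int}C$ is given with $\mathscr D(z,x_1)\le\frac12$ for all $z\in X$.

(d) A bound $\eta\in(0,\infty]$ is given with $F^*\le\eta$.

By (c), $X$ has diameter at most $2$. The choice $\eta=\infty$ is always allowed.

**Remark 3.1.** (i) The constants above are a normalization. Suppose that the Hölder modulus is $L$, the kernel is $\sigma$-strongly convex, and $\mathscr D(\cdot,x_1)\le\sigma R^2/2$ on $X$. After rescaling, our results apply with $\varepsilon$ and $\eta$ divided by $LR^\beta$. For the entropy on the simplex with the $\ell_1$ norm, one can take $R^2=2\log n$.

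(ii) Problem (1.2) includes minimizing $\mathbb Eh_\omega$ for arbitrary integrable admissible functions $h_\omega$, with no common minimizer. Indeed, $f_\omega:=h_\omega-h_\omega(x_1)+1$ is nonnegative on $X$.

For $\delta\in(0,1]$, define
$$\rho(\delta):=\min\{1,\eta/\delta\},\qquad\chi(\delta):=\rho(\delta)^2\delta^{-2/\beta},\qquad\kappa(\delta):=\chi(\delta)\log\frac e{\rho(\delta)}.$$

**3.2. The method.** A constraint violated by the minimizer of $F$ may push the iterate away from that minimizer. A weak push can be tolerated. After a strong push, a long step in the opposite direction would have made substantial progress, so only a few such steps are ever needed. We cannot recognize these steps, and therefore try all possible positions for them.

**Algorithm 3.1** (candidates at accuracy $\delta\in(0,1]$). *Set*
$$\gamma:=\delta^{1/\beta},\qquad m:=\lceil\gamma^{-2}\rceil,\qquad s:=\gamma/\rho(\delta),$$
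*and draw independent indices $\omega_1,\dots,\omega_m$. For every $A\subseteq[m]$ with $|A|\le20\chi(\delta)$, start from $x_1^A:=x_1$ and compute*
$$x^A_{k+1}:=\mathscr P\big(t_kg_{\omega_k}(x_k^A),x_k^A\big),\qquad t_k:=\begin{cases}-s,&k\in A,\\ \gamma,&k\notin A\text{ and }f_{\omega_k}(x_k^A)>\delta,\\0,&\text{otherwise.}\end{cases}\tag{3.1}$$
*Return the set $H(\delta)$ of all these points $x_k^A$ with $k\in[m]$.*

Since $m\le2\gamma^{-2}$, Lemma 2.2 with $t=\rho(\delta)^2$ bounds the number of branches by $e^{40\kappa(\delta)}$. Hence
$$\log|H(\delta)|\le B(\delta):=\log\lceil\delta^{-2/\beta}\rceil+40\kappa(\delta).\tag{3.2}$$
To select a candidate, we compare it with candidates at successively coarser accuracies.

**Algorithm 3.2** (selection). *Given $\varepsilon\in(0,\frac12]$, put $\delta_j:=2^j\varepsilon$, and let $J$ be the least integer with $\delta_J>1$.*

1. *For $0\le j<J$, compute $H_j:=H(\delta_j)$ from an initial segment of one common sample, and put $B_j:=B(\delta_j)$. Put $H_J:=\{x_1\}$ and $B_J:=0$.*
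2. *For $0\le j<J$, set*
$$K_j:=B_j+B_{j+1},\qquad\Gamma:=\sum_{i<J}\sqrt{\delta_iK_i},\qquad N:=\lceil\Gamma^2/\varepsilon^2\rceil,\qquad\lambda_j:=\sqrt{\frac{K_j}{N\delta_j}}.$$
3. *Draw $N$ fresh indices. Over $y\in H_0\times\dots\times H_J$, minimize*
$$\Psi(y):=\mathbb E_N\big(f_\omega^+(y_0)-f_\omega^+(x_1)\big)+\sum_{j<J}\lambda_j\,\mathbb E_N\big|f_\omega^+(y_j)-f_\omega^+(y_{j+1})\big|.$$
*Return $\hat x:=\hat y_0$, where $\hat y$ is a minimizer.*

**Remark 3.2.** If $20\chi(\varepsilon)<1$, only $A=\emptyset$ occurs at each level. Then (3.1) is a constant-stepsize, thresholded version of the method of [11]. Enumerating the times at which an algorithm is corrected is a device from [2]. Building candidates from one sample and selecting with another follows [9]. The penalty in $\Psi$ is a form of chaining [6].

## 4. Convergence Analysis

Assumption 3.1 holds throughout this section. Fix a minimizer $x^*$ of $F$ on $X$, and define
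$$d(x,y):=\mathbb E|f_\omega^+(x)-f_\omega^+(y)|.$$
This pseudometric is at most $2$ on $X$. Since $|a|=2a^+-a$ and $F(x)\ge F^*$,
$$F(x)-F^*\le d(x,x^*)\le2\,\mathbb E\big(f_\omega^+(x)-f_\omega^+(x^*)\big)^+\quad\text{for }x\in X.\tag{4.1}$$
Thus the one-sided estimate of Lemma 2.1 suffices to control $d(x,x^*)$.

**4.1. Basic inequality.** Fix $\delta$ and write $\rho=\rho(\delta)$. Define a set $A^*$ and its trajectory $x_k:=x_k^{A^*}$ recursively by (3.1) and the rule
$$k\in A^*\iff r_k:=\langle g_{\omega_k}(x_k),x_k-x^*\rangle<-s.$$
For now we do not restrict $|A^*|$. The point $x_k$ depends only on $\omega_1,\dots,\omega_{k-1}$. Put
$$b_k:=\mathbf 1\{f_{\omega_k}(x_k)>\delta\},\qquad Z:=\sum_{k=1}^m\mathbf 1\{f_{\omega_k}(x^*)>\delta\}.$$

**Lemma 4.1.** *For every realization of the sample,*
$$\gamma\sum_{k=1}^mb_kr_k^++\frac{s^2}2|A^*|\le\frac12+\gamma sZ+\frac{m\gamma^2}2.\tag{4.2}$$

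*Proof.* By (2.1),
$$\mathscr D(x^*,x_k)-\mathscr D(x^*,x_{k+1})\ge t_kr_k-t_k^2/2.$$
If $k\in A^*$, the right side is at least $s^2/2$, and $r_k^+=0$. If $k\notin A^*$, it is at least $\gamma b_kr_k-\gamma^2/2$, and $r_k\ge-s$. Moreover, if $b_k=1$ and $r_k<0$, Lemma 2.1 gives $f_{\omega_k}(x^*)\ge f_{\omega_k}(x_k)>\delta$. In all cases the right side is therefore at least
$$\gamma b_kr_k^++\frac{s^2}2\mathbf 1\{k\in A^*\}-\gamma s\,\mathbf 1\{f_{\omega_k}(x^*)>\delta\}-\frac{\gamma^2}2.$$
Sum over $k$ and use $\mathscr D(x^*,x_1)\le\frac12$. □

**Lemma 4.2.** *Algorithm 3.1 satisfies $\mathbb E\min_{x\in H(\delta)}d(x,x^*)\le8\delta$.*

*Proof.* By Markov's inequality, $Z$ is binomial with success probability at most $\rho$. Taking expectations in (4.2) gives
$$\frac1m\sum_{k=1}^m\mathbb E(b_kr_k^+)\le\frac1{2m\gamma}+s\rho+\frac\gamma2\le2\gamma.$$
Considering $b_k=0$ and $b_k=1$ separately, we obtain from Lemma 2.1 that
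$$\big(f_{\omega_k}^+(x_k)-f_{\omega_k}^+(x^*)\big)^+\le\delta+(b_kr_k^+)^\beta.$$
As $x_k$ is independent of $\omega_k$, (4.1) and Jensen's inequality yield
$$\frac1m\sum_{k=1}^m\mathbb E\,d(x_k,x^*)\le2\big(\delta+(2\gamma)^\beta\big)\le6\delta.\tag{4.3}$$

We next show that the algorithm explores $A^*$ with probability at least $1-\delta$. If $s\ge2$, then $A^*=\emptyset$ because $|r_k|\le2$. If $s<2$, then $m\rho\ge1/(2\gamma)$, so
$$\Pr(Z>4m\rho)\le e^{-4m\rho}\,\mathbb Ee^Z\le e^{(e-5)m\rho}\le e^{-1/\gamma}\le\gamma\le\delta.$$
When $Z\le4m\rho$, (4.2) and $m\gamma^2\le2$ give $|A^*|\le19/s^2=19\chi(\delta)$, as required.

If $A^*$ is explored, the minimum in the lemma is at most $\frac1m\sum_kd(x_k,x^*)$. Otherwise it is at most $2$. By (4.3), its expectation is at most $6\delta+2\delta$. □

**4.2. Global convergence theorem.** We analyze the selection step for general candidate sets, since it is used again in Section 5.4.

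**Lemma 4.3.** *For $j<J$, let $H_j\subseteq X$ be finite random sets independent of the fresh sample, and let $B_j>0$ be deterministic. Suppose that*
$$\log|H_j|\le B_j\quad\text{and}\quad\mathbb E\min_{x\in H_j}d(x,x^*)\le8\delta_j.$$
*Then steps 2 and 3 of Algorithm 3.2, with $H_J=\{x_1\}$ and $B_J=0$, give $\mathbb EF(\hat x)-F^*\le40\varepsilon$.*

*Proof.* First, $\lambda_j\le\Gamma/(\delta_j\sqrt N)\le1$. Let $y_j^*$ minimize $d(\cdot,x^*)$ over $H_j$. Then $\mathbb E\,d(y_j^*,x^*)\le8\delta_j$ for all $j\le J$, the case $j=J$ following from $\delta_J>1$. Consequently $\mathbb E\,d(y_j^*,y_{j+1}^*)\le24\delta_j$.

Condition on the sets $H_j$. Let $W_j$ be the maximum in Lemma 2.3 for $\lambda=\lambda_j$ and the functions
$$\omega\mapsto f_\omega^+(u)-f_\omega^+(v),\qquad(u,v)\in H_j\times H_{j+1}.$$
Then $\mathbb EW_j\le8K_j/(\lambda_jN)$. Telescoping along $\hat y$ gives
$$F(\hat x)-F(x_1)\le\Psi(\hat y)+\sum_{j<J}W_j\le\Psi(y^*)+\sum_{j<J}W_j.$$
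The chain $y^*$ does not depend on the fresh sample. Thus the conditional expectation of $\Psi(y^*)$ equals
$$F(y_0^*)-F(x_1)+\sum_{j<J}\lambda_jd(y_j^*,y_{j+1}^*).$$
Taking full expectations and using (4.1), we conclude that
$$\mathbb EF(\hat x)-F^*\le8\varepsilon+\sum_{j<J}\Big(24\lambda_j\delta_j+\frac{8K_j}{\lambda_jN}\Big)=8\varepsilon+\frac{32\Gamma}{\sqrt N}\le40\varepsilon.\qquad\square$$

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 3.2 satisfies $\mathbb EF(\hat x)-F^*\le40\varepsilon$. If $\hat x_i$ is its output for $\varepsilon=2^{-i}$, then the distance from $\hat x_i$ to the set of global minimizers of (1.2) tends to zero with probability 1.*

*Proof.* The first assertion follows from (3.2) and Lemmas 4.2 and 4.3. It implies that $\sum_i(F(\hat x_i)-F^*)$ is finite almost surely. The second assertion follows because $F$ is continuous and $X$ is compact. □

**4.3. Complexity analysis.** From now on, $\rho,\chi,\kappa$ without an argument are evaluated at $\varepsilon$.

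**Theorem 4.2.** *Suppose that Assumption 3.1 holds and $\varepsilon\in(0,\frac12]$. Algorithm 3.2 with input $\varepsilon/40$ satisfies $\mathbb EF(\hat x)-F^*\le\varepsilon$. It uses at most*
$$c\Big(\varepsilon^{-2/\beta}+\frac\chi\varepsilon\log\frac e\rho\Big)\ \text{samples}\quad\text{and}\quad\varepsilon^{-c}\exp\Big(c\chi\log\frac e\rho\Big)\ \text{oracle calls}.$$

*Proof.* The accuracy follows from Theorem 4.1. Since $\kappa(\varepsilon/40)\le40^{2+2/\beta}\kappa$, it suffices to bound the cost for input $\varepsilon$.

The function $t^2\log(e/t)$ increases on $(0,1]$. Hence $\kappa(\delta_j)\le4^{-j}\kappa$ and $\kappa\le\varepsilon^{-2/\beta}$. By (3.2),
$$\Gamma\le2\sum_{j<J}\sqrt{\delta_jB_j}\lesssim\sum_{j<J}\sqrt{\delta_j\log(e/\delta_j)}+\sum_{j<J}\sqrt{2^{-j}\varepsilon\kappa}\lesssim1+\sqrt{\varepsilon\kappa}.$$
Thus $N\lesssim\varepsilon^{-2}+\kappa/\varepsilon$. Step 1 uses $\lceil\varepsilon^{-2/\beta}\rceil$ further samples. Generating and evaluating all candidates takes at most $(J+1)(N+1)e^{B(\varepsilon)}\le\varepsilon^{-c}e^{40\kappa}$ calls. □

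**Remark 4.1.** Unlike [11, Theorems 4.2 and 4.3], these results need neither consistency nor an error bound. Their rates concern the expected violation, whereas the rates in [11] concern the distance to the solution set.

## 5. Optimality Analysis

In this section, $X$ is the Euclidean unit ball, $\varphi=\frac12\|\cdot\|_2^2$ and $x_1=0$. We consider all randomized methods that guarantee $\mathbb EF(\hat x)-F^*\le\varepsilon$ on every instance satisfying Assumption 3.1. An instance includes its oracle.

Let $\mathcal N_n(\varepsilon,\eta)$ be the least number of samples such a method needs, when the law of $\omega$ is unknown but each sampled function is revealed completely. Let $\mathcal Q_n(\varepsilon,\eta)$ be the least number of oracle calls it needs, when the law of $\omega$ is known but the functions are accessible only through the oracle. Theorem 4.2 bounds both quantities from above.

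**5.1. A family of nearly consistent systems.** One construction gives both lower bounds. Some of its constraints force a nearly feasible point to concentrate on a short list of vertices of a polytope. The others force that list to contain a hidden vertex. The first ingredient is a random list-decodable code of the kind studied in [22]. The second adapts Feldman's maxima of linear functions [7].

Assume that
$$n\ge\varepsilon^{-2/\beta}\quad\text{and}\quad\chi\ge c_2\log(e/\rho),\tag{5.1}$$
where $c_2$ is sufficiently large. Define
$$q:=\lceil128/\rho\rceil,\qquad\ell:=\big\lfloor(2q)^{-2}(256\varepsilon)^{-2/\beta}\big\rfloor,\qquad M:=\lfloor e^{\ell/8}\rfloor,$$
$$\gamma:=\frac1{2q\sqrt\ell},\qquad\theta:=\gamma^\beta,\qquad\tau:=\frac1{64q},\qquad p:=2048q^2\ell.$$
Since $q\le129/\rho$, condition (5.1) with large $c_2$ ensures that
$$\ell\ge4,\qquad\ell\gtrsim\chi,\qquad M\ge10q\,e^{\ell/16},\qquad256\varepsilon\le\theta\le512\varepsilon,\qquad\ell q+p\le\varepsilon^{-2/\beta}.\tag{5.2}$$

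**Lemma 5.1.** *There are words $\xi^1,\dots,\xi^M\in[q]^\ell$ and unit vectors $u_1,\dots,u_M\in\mathbb R^p$ with the following properties.*

(i) *For every $G\subseteq[\ell]\times[q]$ with $|G|\le\ell q/8$, fewer than $8q$ indices $a$ satisfy $|\{i:(i,\xi_i^a)\in G\}|\ge\ell/2$.*

(ii) *$|\langle u_a,u_b\rangle|\le\tau$ whenever $a\ne b$.*

*Proof.* Choose the words independently and uniformly. For fixed $G$ and $a$, the count in (i) is a sum of $\ell$ independent indicators with total mean at most $\ell/8$. By Hoeffding's inequality, it reaches $\ell/2$ with probability at most $e^{-\ell/4}$. Hence (i) fails with probability at most
$$2^{\ell q}(Me^{-\ell/4})^{8q}\le(2/e)^{\ell q}<1.$$
Separately, choose the $u_a$ independently and uniformly in $\{\pm p^{-1/2}\}^p$. A given pair violates (ii) with probability at most $2e^{-p\tau^2/2}=2e^{-\ell/4}$. There are fewer than $e^{\ell/4}/2$ pairs. □

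Write $x=(y,z,x')\in\mathbb R^{\ell\times q}\times\mathbb R^p\times\mathbb R^{n-\ell q-p}$. Let $v_a$ be the point with
$$y_{ij}=\gamma q\,\mathbf 1\{\xi_i^a=j\},\qquad z=u_a/2,\qquad x'=0.$$
Then $\|v_a\|^2=\frac12$, so $Y:=\operatorname{conv}\{v_1,\dots,v_M\}\subseteq X$. For $(i,j)\in[\ell]\times[q]$ and $T\subseteq[M]$, define
$$f_0(x):=\operatorname{dist}(x,Y)^\beta,\qquad f_{ij}(x):=\min\{y_{ij}^+,\gamma\}^\beta,\qquad f_T(x):=\Big(\big(\max_{a\in T}\langle u_a,z\rangle-\tfrac\tau2\big)^+\Big)^\beta,$$
with $f_\emptyset:=0$. Each is the $\beta$th power of a nonnegative $1$-Lipschitz quasi-convex function, and is therefore admissible.

Fix a hidden index $b\in[M]$. The random constraint is $f_0$ with probability $\frac12$, a uniformly chosen $f_{ij}$ with probability $\frac14$, and $f_T$ with probability $\frac14$. We use two models for $T$.

- **Model I:** $T=[M]\setminus\{b\}$.
- **Model II:** $T$ excludes $b$ and contains each other index independently with probability $\theta$. In this model we also assume $16q\theta\le1$.

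Let $F_b$ be the resulting expected violation.

**Lemma 5.2.** *In both models, $F_b(v_b)\le\min\{\eta,\varepsilon\}$. Moreover, each $x\in X$ determines a set $L(x)\subseteq[M]$, independent of $b$, such that $|L(x)|<8q$ and*
$$F_b(x)\ge8\varepsilon\quad\text{whenever }b\notin L(x).$$

*Proof.* At $v_b$, the functions $f_0$ and $f_T$ vanish. A fraction $1/q$ of the $f_{ij}$ equal $\theta$ there, and the rest vanish. Hence $F_b(v_b)=\theta/(4q)\le\rho\varepsilon=\min\{\eta,\varepsilon\}$.

Projecting $x$ onto $Y$ decreases the contribution of $f_0$ by $\frac12\operatorname{dist}(x,Y)^\beta$. It increases the other contributions by at most this amount in total. It therefore suffices to define $L$ on $Y$ and extend it through the projection.

Let $x=\sum_aw_av_a$ be a convex combination. Put
$$\pi_{ij}:=\frac{y_{ij}}{\gamma q}=\sum_{a:\,\xi_i^a=j}w_a,\qquad\Lambda:=\frac1{\ell q}\sum_{i,j}\min\{q\pi_{ij},1\}.$$
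Since $t^\beta\ge t$ on $[0,1]$, we have $F_b(x)\ge\theta\Lambda/4$. If $\Lambda\ge\frac18$, then $F_b(x)\ge\theta/32\ge8\varepsilon$, and we take $L(x):=\emptyset$.

Suppose that $\Lambda<\frac18$. The set $G:=\{(i,j):q\pi_{ij}\ge1\}$ has at most $\ell q/8$ elements. Let $L=L(x)$ be the set of indices described in Lemma 5.1(i). Then
$$\frac\ell2\sum_{a\notin L}w_a\le\sum_aw_a\,|\{i:(i,\xi_i^a)\notin G\}|=\sum_{(i,j)\notin G}\pi_{ij}\le\ell\Lambda<\frac\ell8.$$
Thus $L$ carries weight at least $\frac34$, and the numbers $\mu_a:=(w_a/2-\tau)^+\in[0,1]$ satisfy
$$\sum_{a\in L}\mu_a\ge\frac38-8q\tau=\frac14.$$
By Lemma 5.1(ii), $\langle u_a,z\rangle\ge(w_a-\tau)/2$. Therefore $f_T(x)\ge\mu_a^\beta\ge\mu_a$ for every $a\in T$.

Now let $b\notin L$. In Model I, we have $L\subseteq T$, and some $a\in L$ has $\mu_a\ge1/(32q)\ge\gamma/8$. So $f_T(x)\ge\theta/8$. In Model II,
$$\mathbb Ef_T(x)\ge\sum_{a\in L}\mu_a\Pr(T\cap L=\{a\})\ge\frac14\theta(1-8q\theta)\ge\frac\theta8.$$
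In both models, $F_b(x)\ge\theta/32\ge8\varepsilon$. □

These instances have inconsistency at most $\eta$, and an output with $b\notin L(\hat x)$ has error at least $7\varepsilon$. Hence every method with expected error at most $\varepsilon$ satisfies
$$\Pr\nolimits_b\big(b\in L(\hat x)\big)\ge\tfrac67\quad\text{for all }b\in[M].\tag{5.3}$$

**5.2. Oracle complexity.**

**Theorem 5.1.** *There are $c_1,c_2>0$ such that, under (5.1),*
$$\mathcal Q_n(\varepsilon,\eta)\ge e^{c_1\chi}.$$
*This holds even for systems of at most $\varepsilon^{-2/\beta}$ inequalities, with each call answering for all of them at once.*

*Proof.* Use Model I, which has $\ell q+2\le\varepsilon^{-2/\beta}$ constraints. Label them independently of $b$. Only $f_T$ depends on $b$; fix oracles for the others. For $f_T$, let the oracle return $(0,u_a,0)$, where $a$ is the smallest maximizer of $\langle u_a,z\rangle$ over $T$. This is a unit quasi-subgradient, because any point with a smaller value of $f_T$ has a smaller value of $\langle u_a,z\rangle$.

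Consider a method making at most $Q$ calls, and fix its random seed. Run it on the reference system with $T=[M]$, and let $x^\circ$ be its output. Each call selects one index $a$. If $b$ is none of these at most $Q$ indices, all answers are the same for $T=[M]\setminus\{b\}$, so the output is again $x^\circ$. Consequently $b\in L(\hat x)$ holds for at most $Q+8q$ values of $b$.

Averaging over the seed and using (5.3) gives $Q+8q\ge6M/7$. By (5.2), $Q\ge e^{\ell/16}\ge e^{c_1\chi}$. □

**Corollary 5.1.** (i) *Under Assumption 3.1 with sufficiently small $\eta$, Algorithm 3.2 attains $\mathbb EF(\hat x)\lesssim\eta^{\beta/(1+\beta)}$ with no branching and at most $\eta^{-c}$ calls.*

(ii) *For every $a>0$ there is $c_{a,\beta}>0$ such that the following holds for all sufficiently small $\eta$. On the Euclidean ball of dimension $\lceil\eta^{-2}\rceil$, no method with at most $\eta^{-a}$ calls guarantees*
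$$\mathbb EF(\hat x)\le c_{a,\beta}\Big(\frac{\eta}{\sqrt{\log(1/\eta)}}\Big)^{\beta/(1+\beta)}$$
*on all instances with $F^*\le\eta$.*

*Proof.* For (i), use the input $\varepsilon=(5\eta)^{\beta/(1+\beta)}$. Then $\chi=1/25$, so no branching occurs, and $\kappa\lesssim\log(1/\eta)$. Apply Theorem 4.1 and the count in the proof of Theorem 4.2.

For (ii), let $\varepsilon$ be the displayed bound. For small $\eta$, we have $\rho=\eta/\varepsilon\in[\eta,1]$, $\varepsilon^{-2/\beta}\le\eta^{-2}$ and $\chi=c_{a,\beta}^{-2-2/\beta}\log(1/\eta)$. If $c_{a,\beta}$ is small enough, then (5.1) holds and $e^{c_1\chi}>\eta^{-a}$. Since $F^*\ge0$, Theorem 5.1 applies. □

**5.3. Sample complexity.**

**Theorem 5.2.** *There is $\varepsilon_0>0$, depending only on $\beta$, such that for $\varepsilon\le\varepsilon_0$, $\eta\in(0,\infty]$ and $n\ge\varepsilon^{-2/\beta}$,*
$$\varepsilon^{-2/\beta}+\frac\chi\varepsilon\ \lesssim\ \mathcal N_n(\varepsilon,\eta)\ \lesssim\ \varepsilon^{-2/\beta}+\frac\chi\varepsilon\log\frac e\rho.$$

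*Proof.* The upper bound is Theorem 4.2. For the lower bound, consider a method using $N$ samples.

The first term is needed already for consistent systems. Let $\nu:=\lfloor(8\varepsilon)^{-2/\beta}\rfloor$, and choose $v$ uniformly in $\{\pm\nu^{-1/2}\}^\nu$. Take the constraint functions $|x_i-v_i|^\beta$, with $i$ uniform in $[\nu]$, so that $F^*=0$. If $N\le\nu/2$, at least half of the coordinates are unobserved. Each of them has conditional expected violation at least $\frac12\nu^{-\beta/2}$. Then $\mathbb EF(\hat x)\ge\frac14\nu^{-\beta/2}\ge2\varepsilon$, a contradiction. Hence $N\gtrsim\varepsilon^{-2/\beta}$.

This proves the theorem if $\rho^2<\varepsilon$, since then $\chi/\varepsilon<\varepsilon^{-2/\beta}$. Suppose that $\rho^2\ge\varepsilon$. Then
$$\chi\ge1/\varepsilon,\qquad\log(e/\rho)\le\log(e/\varepsilon),$$
so (5.1) holds for small $\varepsilon_0$. Also $q\theta\lesssim\varepsilon/\rho\le\sqrt\varepsilon$, so Model II is available.

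Let $P_b$ be the law of one constraint in Model II. Let $P_0$ be the corresponding law when every index, including $b$, enters $T$ independently with probability $\theta$. Then $P_b\le(1-\theta)^{-1}P_0$ as measures. Summing (5.3) over $b$ gives
$$\frac{6M}7\le(1-\theta)^{-N}\,\mathbb E_0|L(\hat x)|\le8q\,e^{2\theta N}.$$
By (5.2), $2\theta N\ge\ell/16$, and therefore $N\gtrsim\chi/\varepsilon$. □

**Remark 5.1.** For $\beta=1$ and $\eta=\varepsilon^a$ with $\frac32<a<2$, the sample complexity in high dimension is $\Theta(\varepsilon^{-2})$, as for consistent systems. Nevertheless, every method needs $\exp(\Omega(\varepsilon^{2a-4}))$ oracle calls. We do not know whether the factor $\log(e/\rho)$ in the upper bounds is necessary. It equals $1$ when $\eta\ge\varepsilon$.

**5.4. Dependence on the dimension.**

**Theorem 5.3.** *Let $\beta=1$. For all $n\ge1$ and all $\varepsilon$ below an absolute constant,*
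$$\mathcal N_n(\varepsilon,\infty)\asymp\varepsilon^{-2}\min\{\sqrt n,\varepsilon^{-1}\}.$$

*Proof. Upper bound.* Theorem 4.2 gives $O(\varepsilon^{-3})$. To obtain $O(\sqrt n\,\varepsilon^{-2})$, we replace Algorithm 3.1 at the levels where $u:=\delta\sqrt n<1$ by a version based on halving [15].

Let $m:=\lceil\delta^{-2}\rceil$, and let $\mu$ be the Gaussian measure with mean zero and covariance $n^{-1}\mathrm{Id}$. For each $A\subseteq[m]$ with $|A|\le2n\log(4/u)$, start from $x_1=0$ and $W_1=\mathbb R^n$. At step $k$, put $g_k:=g_{\omega_k}(x_k)$. Choose $\sigma_k\in\{\pm1\}$, by a fixed rule, so that
$$\Pi_k:=\{z:\sigma_k\langle g_k,x_k-z\rangle\ge0\}$$
satisfies $\mu(W_k\cap\Pi_k)\ge\frac12\mu(W_k)$. Set
$$(x_{k+1},W_{k+1}):=\begin{cases}(\mathscr P(\delta\sigma_kg_k,x_k),\ W_k),&k\notin A,\\(\mathscr P(-\delta\sigma_kg_k,x_k),\ W_k\setminus\Pi_k),&k\in A.\end{cases}$$
Let $H$ consist of the first $m$ iterates of all branches. Lemma 2.2 with $t=u^2$ gives $\log|H|\lesssim n\log^2(4/u)$.

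Put $r_k:=\langle g_k,x_k-x^*\rangle$, and define $A^*$ recursively by $k\in A^*\iff\sigma_kr_k<-\delta$. Along this branch, $\mu(W_{m+1})\le2^{-|A^*|}$ and $W_{m+1}\supseteq x^*+S$, where
$$S:=\{v:|\langle g_k,v\rangle|\le\delta\text{ for all }k\in A^*\}.$$
Let $\mu'$ be the centered Gaussian measure with covariance $\frac14\delta^2\mathrm{Id}$. Comparing densities gives $\mu\ge(u/2)^n\mu'$. Šidák's inequality [21] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Using also the symmetry of $S$ and $\|x^*\|\le1$, we obtain
$$2^{-|A^*|}\ge\mu(x^*+S)\ge e^{-n/2}\mu(S)\ge e^{-n/2}(u/2)^n(0.95)^{|A^*|}.$$
Hence $|A^*|\le2n\log(4/u)$, so this branch is explored.

By (2.1), step $k$ of the branch decreases $\mathscr D(x^*,\cdot)$ by at least $\delta(|r_k|-2\delta)-\delta^2/2$. Thus $\frac1m\sum_k|r_k|\le3\delta$. Since $x_k$ is independent of $\omega_k$, Lemma 2.1 and (4.1) give $\mathbb E\min_{x\in H}d(x,x^*)\le6\delta$.

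Apply Lemma 4.3 with these sets when $u_j:=\delta_j\sqrt n<1$, and with Algorithm 3.1 otherwise. In the two cases, respectively,
$$\delta_jB_j\lesssim\sqrt n\,u_j\log^2(4/u_j)\qquad\text{and}\qquad\delta_jB_j\lesssim\sqrt n/u_j.$$
As $u_{j+1}=2u_j$, we get $\Gamma\lesssim n^{1/4}$. The total number of samples is $O(\sqrt n\,\varepsilon^{-2})$.

*Lower bound.* Consider a method using $N\ge1$ samples. Put $\nu:=\min\{n,\lfloor N^{2/3}\rfloor\}$ and $r:=\nu^{-1/2}$, and work in the first $\nu$ coordinates. Let $U$ be a maximal subset of $\{\pm r\}^\nu$ with pairwise Hamming distances at least $\nu/4$. Maximality and Hoeffding's inequality give $|U|\ge e^{\nu/8}$, and in particular $|U|\ge2$.

Assign to each vertex $v$ of the cube a nearest point $\pi(v)\in U$. If $b\in U$ and $\pi(v)\ne b$, then $v$ and $b$ differ in at least $\nu/8$ coordinates, so $\langle v,b\rangle\le\frac34$.

Fix $b\in U$, and put $t:=r/2$ and $\alpha:=\nu^{3/4}/(16\sqrt N)\le\frac1{16}$. With probability $1-t$, take the constraint function $r-\min\{(\sigma x_i)^+,r\}$, with $(i,\sigma)$ uniform in $[\nu]\times\{\pm1\}$. With probability $t$, take
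$$\max_{v:\,\pi(v)\in T}\big(\langle v,x\rangle-\tfrac34\big)^+,$$
where an empty maximum is zero. Here $T\subseteq U$ contains its elements independently: $b$ with probability $\frac12-\alpha$, and each other point with probability $\frac12$. All these functions are admissible.

Put $w(x):=r\sum_i(r-|x_i|)^+$, and let $v(x)$ be a vertex with the signs of $x$. The first family has mean $\frac r2(1+w(x))$, and $\langle v(x),x\rangle\ge1-w(x)$. If $\pi(v(x))\ne b$, then
$$F_b(x)-F_b(b)\ge(1-t)\frac r2w(x)+\frac t2\Big(\frac14-w(x)\Big)-\frac t4\Big(\frac12-\alpha\Big)\ge\frac{t\alpha}4.$$

Let $Z_b$ be the density of the sample law relative to the law with $\alpha=0$. Then
$$\mathbb E_0(Z_b-1)^2=(1+4t\alpha^2)^N-1\le e^{\nu/128}-1.$$
The events $\{\pi(v(\hat x))=b\}$, $b\in U$, form a partition. The Cauchy–Schwarz inequality therefore gives
$$\frac1{|U|}\sum_{b\in U}\Pr\nolimits_b\big(\pi(v(\hat x))=b\big)\le\frac1{|U|}+\sqrt{\frac{e^{\nu/128}-1}{|U|}}\le\frac12+\frac16,$$
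where we used $(e^a-1)e^{-16a}\le ae^{-15a}<1/36$ for $a\ge0$. For some $b$, the expected error is thus at least
$$\frac{t\alpha}{12}=\frac{\nu^{1/4}}{384\sqrt N}\gtrsim\min\{n^{1/4}N^{-1/2},N^{-1/3}\}.$$
An error of at most $\varepsilon$ forces $N\gtrsim\min\{\sqrt n\,\varepsilon^{-2},\varepsilon^{-3}\}$. □
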